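# Principal Parts of Dirichlet-to-Neumann Maps in Three Dimensions: One Operator per Möbius Class

Claude

*Autonomous unpublished manuscript*

## Abstract

On every smooth closed planar curve, the Dirichlet-to-Neumann (DtN) map is, up to a weight, one fixed Fourier multiplier plus a residual whose rank-$r$ approximation error decays faster than any power of $r$. Principal-part decomposed neural operators rest on this fact, and their extension to surfaces was left open. We prove that in three dimensions $J$ fixed operators can leave such a residual for at most $J$ analytic domains, counted up to Möbius transformations. The bound is attained. It holds for arbitrary operators and parameterizations, even if each kernel may be multiplied by a smooth geometry-dependent function of both variables. As a consequence, round spheres and ring cyclides of Dupin are the only smooth closed surfaces on which finitely many Fourier multipliers suffice. Every algebraic rate remains available: on surfaces of genus zero, the rate $r^{-m/2}$ needs $\Theta(m^2)$ fixed operators combined with pointwise coefficients. The proof finds an Airy series in the full symbol at complex null directions and shows that the series of different shapes are independent.

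## 1 Introduction

A surrogate for DtN maps on varying domains has to reproduce an unbounded operator, which no low-rank model can do alone. Ling, Ying and Zhou [1] address this in the plane with the identity
$$|X'|\,\Lambda_X=|D|+\mathcal R_X ,$$
where $X$ parameterizes the curve and $\mathcal R_X$ is smoothing. Their Principal-Part Decomposed Neural Operator (PPDNO) evaluates $|D|$ by FFT and learns a low-rank approximation of $\mathcal R_X$. A single operator thus removes the singularity for all curves. The first extension they ask for is to surfaces in $\mathbb R^3$.

The same formula fails on surfaces, because the leading symbol depends on the metric. That obstruction is easy to remove with conformal coordinates and a weight. The next one can be removed by adding a few multipliers, and so can each later one. The question is therefore whether some finite collection of operators, with enough freedom to adapt them to the shape, removes the whole singularity as $|D|$ does in the plane.

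We answer this for decompositions of the form
$$\Lambda_X(x,y)=\sum_{j=1}^J A_j(x,y)\,P_j(x,y)+E(x,y)+R(x,y).\tag{1}$$
The $P_j$ are fixed distribution kernels with no assumed structure. The parameterization, the smooth amplitudes $A_j$, the differential operator $E$ and the residual $R$ may all depend on the shape. The residual is only required to have rapidly convergent low-rank approximations.

The paper makes three contributions. (i) We prove that $J$ operators give (1) for at most $J$ Möbius classes of analytic domains. No scheme of this form improves on storing one DtN map for each class. (ii) We classify the surfaces for which (1) holds with convolution kernels, even kernels designed for that one surface. They are the spheres and the ring cyclides. (iii) We construct a replacement with any prescribed algebraic rate and a fixed trunk, and we prove that its size has the optimal order.

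## 2 Related Work

**Principal Parts and Operator Learning.** The planar smoothing property is classical [2]. Related splittings underlie Kress's quadrature [3] and the small-scale decomposition of interfacial flows [4]. After [1], Choi, Han and Lim [5] obtained sharp operator-norm rates for learning planar Neumann–Poincaré operators. Results that apply in three dimensions include expression rates from shape holomorphy [6] and layers built on Ewald-type splittings [7]. These works do not consider whether a finite universal principal part exists on surfaces.

**Symbols and Rigidity of DtN Maps.** Lee and Uhlmann [8] computed the full symbol by a Riccati recursion. Separated expansions of general symbols are used in [9, 10], and our upper bound is an exact, finite instance of that idea. The closest rigidity theorem we know says that, among smooth domains in $\mathbb R^3$ with connected boundary, only balls have a DtN map commuting with the boundary Laplacian [11]; see also [12]. Its proof uses the first terms of the symbol. For (1), any fixed number of terms can be matched on all shapes of genus zero at once, so the entire expansion has to be used. Proposition 6.1 is the DtN analogue of Miyanishi's Willmore formula for the Neumann–Poincaré operator [13].

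**Conformal Geometry and Airy Functions.** We use the conformal covariance of the DtN map [14] and the surface theory of Burstall, Pedit and Pinkall [15]. The quotient $\mathrm{Ai}'/\mathrm{Ai}$ is familiar from real glancing rays in high-frequency scattering [16]. Here it appears for the Laplace equation, at complex covectors. Lemma B.1 is a statement of the kind proved by Kolchin [17], and we prove it by Ax's method of differentials [18]. Lemma B.2 uses the Langer–Olver change of variable [19].

## 3 Background

### 3.1 Dirichlet-to-Neumann Maps

Let $M$ be a closed connected surface. A *shape* is a smooth embedding $X:M\to\mathbb R^3$. It encloses a bounded domain $\Omega_X$, with inner unit normal $\mathbf n$ and induced metric $g$. If $u$ is harmonic in $\Omega_X$ and $u\circ X=f$, then
$$\Lambda_Xf=-(\partial_{\mathbf n}u)\circ X .$$
A *patch* is a parameterization $X:U\to\mathbb R^3$, $U\subset\mathbb R^2$, of an open part of such a boundary. For a patch, $\Lambda_X$ denotes the restriction of the kernel to $U\times U$.

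The map $\Lambda_X$ is a classical pseudodifferential operator with leading symbol $|\xi|_g$. In any coordinates, each homogeneous term of its symbol at a point is a polynomial in $\xi$ and $|\xi|_g^{-1}$ [8]. We use left symbols and write $D=-i\partial$.

We measure residuals by
$$e_r^s(R)=\inf_{\operatorname{rank}F\le r}\|R-F\|_{H^s\to H^{-s}},\qquad e_r=e_r^{1/2}.$$
By Weyl's law [20], a classical operator on $M$ of order $-j<0$ with leading symbol $\tau$ has
$$(2\pi)^{-2}\operatorname{vol}\{|\tau|>\varepsilon\}+o(\varepsilon^{-2/j})\tag{2}$$
singular values above $\varepsilon$ on $L^2$. An operator of order zero with nonzero leading symbol is not compact. Hence a classical operator of order one with $e_r=O(r^{-m/2})$ has order at most $1-m$.

### 3.2 Möbius Invariants of Surfaces

Möbius transformations of $\mathbb R^3\cup\{\infty\}$ are allowed to reverse orientation. Two domains are in the same *Möbius class* if such a transformation maps one onto the other. Two patches on the same set are *congruent* if $X'=\Phi\circ X$ for a Möbius transformation $\Phi$ that takes the inner side to the inner side.

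Let $z=x_1+ix_2$ be an isothermal coordinate, so that $g=e^{2\phi}|dz|^2$. Let $k_1,k_2$ be the principal curvatures, positive on a ball, and $H=(k_1+k_2)/2$. The conformal Hopf differential and the Schwarzian are
$$\kappa=e^{-\phi}X_{zz}\cdot\mathbf n,\qquad c=2\big(\phi_{zz}-\phi_z^2+He^{\phi}\kappa\big).$$
One has $|\kappa|=e^\phi|k_1-k_2|/4$. Two conformal patches on a connected set are congruent exactly when they have the same $\kappa$ and $c$. These functions satisfy
$$\tfrac12c_{\bar z}=3\kappa\,\bar\kappa_z+\bar\kappa\,\kappa_z,\qquad \operatorname{Im}\big(\kappa_{\bar z\bar z}+\tfrac12\bar c\,\kappa\big)=0.\tag{3}$$
See [15, §§3.2–3.3] for these facts.

A *ring cyclide* is a Möbius image in $\mathbb R^3$ of a circular torus of revolution. A closed connected surface without umbilics, whose principal curvatures are constant along their own curvature lines, is a ring cyclide [21].

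## 4 Proposed Method

### 4.1 Decomposition of the DtN Maps

In an isothermal coordinate, define $\widehat\Lambda_X$ by
$$\Lambda_X=e^{-3\phi/2}\,\widehat\Lambda_X\,e^{\phi/2}-\tfrac12H.\tag{4}$$

**Proposition 4.1 (Finite angular expansion).** *Let $\vartheta$ be the polar angle of $\xi$. The symbol of $\widehat\Lambda_X$ is*
$$\widehat\sigma\sim\sum_{j\ge0}\ \sum_{|l|\le2j}a_{jl}(x)\,|\xi|^{1-j}e^{il\vartheta}=|\xi|+\operatorname{Re}\big(\kappa e^{2i\vartheta}\big)+\cdots,\tag{5}$$
*where the $a_{jl}$ are universal polynomials in $\kappa,\bar\kappa,c,\bar c$ and their derivatives.*

The proof is in Appendix A. Keeping the terms with $j<m$ gives $m(2m-1)$ Fourier multipliers that do not depend on the surface. They can be applied by FFT in each chart. What is left for a low-rank model has order $1-m$.

### 4.2 Principal Parts from a Fixed Library

For a smooth function $A(x,y)$ and an operator $P$, let $A\odot P$ be the operator with kernel $A(x,y)P(x,y)$. Call $R$ *rapidly compressible* if, for some $s$, $e_r^s(R)=O(r^{-N})$ for every $N$. Every smoothing operator is rapidly compressible. On a patch we require this property of $\chi R\chi$ for all $\chi\in C_c^\infty(U)$.

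**Definition 4.2.** A *library* is a list $P_1,\dots,P_J$ of operators with distribution kernels. It *serves* a shape or patch $X$ if
$$\Lambda_X=\sum_{j=1}^JA_j\odot P_j+E+R$$
with smooth $A_j$, a differential operator $E$ with smooth coefficients, and a rapidly compressible $R$. It serves a domain if it serves some parameterization of its boundary.

In the plane, the library $\{|D|\}$ serves every smooth closed curve.

### 4.3 Extension to Other PDEs

The leading Airy series does not depend on the wavenumber. The necessity statements in Theorem 5.2 and the upper bound in Theorem 5.3 therefore also hold for interior and exterior Helmholtz problems. Appendix D gives the argument and the corresponding form of Theorem 5.1.

## 5 Theoretical Analysis

We first count the shapes that a library can serve. We then specialize to Fourier multipliers, and finally determine the cost of an algebraic rate. The proofs are in Appendix C.

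**Theorem 5.1 (One operator per Möbius class).**

*(a) Suppose that a library of $J$ operators serves $J+1$ smooth patches on $U$. Then, on some nonempty open subset of $U$, two of the patches are either congruent or both totally umbilic.*

*(b) A library of $J$ operators on $M$ serves domains with real-analytic boundary from at most $J$ Möbius classes. Conversely, for any $J$ classes with boundary diffeomorphic to $M$, some library of $J$ operators serves all their members.*

The content of the proof is that the DtN kernels of inequivalent surfaces are linearly independent over Taylor series of smooth amplitudes. It includes the isothermic surfaces, where a one-parameter family of inequivalent patches shares the first two terms of (5).

**Theorem 5.2 (Surfaces served by Fourier multipliers).** *For a smooth closed connected surface $\Gamma\subset\mathbb R^3$, the following are equivalent.*

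1. *$\Gamma$ is covered by patches, each of which is served by some finite library of convolution kernels $K_j(x-y)$.*
2. *$\Gamma$ is a round sphere or a ring cyclide.*

*In that case one multiplier suffices and the residual is zero. Moreover, if a shape $X:S^2\to\mathbb R^3$ is served by finitely many rotation-invariant operators, then its image is a round sphere.*

The kernels and the coordinates in this theorem may be chosen with full knowledge of $\Gamma$.

For the last result we use the form that costs one application of each operator:
$$\Lambda_Xf=\sum_{j=1}^Ja_j\,P_j(bf)+Rf,\qquad a_j,b\in C^\infty(S^2),\quad b\text{ nowhere zero}.\tag{6}$$
Let $J(m)$ be the least size of a library on $S^2$ for which every smooth surface of genus zero has a parameterization satisfying (6) with $e_r(R)=O(r^{-m/2})$.

**Theorem 5.3 (Cost of an algebraic rate).** *For every integer $m\ge1$,*
$$\frac{m^2-m-4}{4}\ \le\ J(m)\ \le\ 2m(2m-1).$$
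*The upper bound is attained with Fourier multipliers in two fixed charts and with the first $r$ spherical harmonics as trunk.*

Thus the best decay exponent available from $J$ operators in (6) is of order $\sqrt J$.

## 6 Examples

### 6.1 One Multiplier in Genus Zero

The direct analogue of PPDNO uses the single operator $P_0=(-\Delta_{S^2}+\frac14)^{1/2}$. Parameterize the surface conformally, write $g=b^4g_{S^2}$, and set
$$\mathcal R_X=b^3\big(\Lambda_X+\tfrac12H\big)b^{-1}-P_0 .$$
Give $H^{\pm1/2}$ the norms $\|P_0^{\pm1/2}f\|_{L^2}$.

**Proposition 6.1.** *With $W=\int H^2\,dA$ the Willmore energy,*
$$\lim_{r\to\infty}r\,e_r(\mathcal R_X)^2=\frac{W-4\pi}{32\pi}.$$

*Proof.* On the unit sphere $\Lambda+\frac12=P_0$ and $\kappa=0$. Apply (4) and (5) to $X$ and to the unit sphere in a stereographic chart. This shows that $P_0^{-1/2}\mathcal R_XP_0^{-1/2}$ has leading symbol $\operatorname{Re}(\kappa e^{2i\vartheta})/|\xi|$. By (2), the limit is
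$$\frac1{8\pi}\int|\kappa|^2dx=\frac1{32\pi}\int(H^2-k_1k_2)\,dA.$$
The Gauss–Bonnet theorem gives the result. ∎

On a non-round surface, accuracy $\varepsilon$ therefore needs rank asymptotic to $(W-4\pi)/(32\pi\varepsilon^2)$.

### 6.2 Ellipsoids and Tori

Ellipsoids are the counterpart of the first test family in [1]. By Theorem 5.2, no non-round ellipsoid is served by finitely many Fourier multipliers, in any parameterization.

Each circular torus of revolution is served by a multiplier of its own. These tori have a continuum of conformal types, and hence of Möbius classes. By Theorem 5.1, no finite library serves them all.

## 7 Conclusion

In the plane one operator removes the singularity of every DtN map. In three dimensions each Möbius class needs its own, and Fourier multipliers suffice only on spheres and ring cyclides. A principal-part model of the form (6) for general surfaces must accept an algebraic rate, and the conformal expansion (5) achieves each such rate with a library of optimal order.

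The results have three limits. They concern sums of modulated operators and do not cover compositions of several nonlocal layers. They are asymptotic in the rank, so they do not exclude good accuracy at a fixed tolerance. Finally, the lower bound in Theorem 5.3 is proved for the form (6), and its constant does not match that of the upper bound.

## Appendix A. Details of the DtN Decomposition

### A.1 A Möbius-Invariant Collar

Give $\mathbb R\times\mathbb R^3\times\mathbb R$ the Lorentz product
$$\langle(\alpha,p,\gamma),(\alpha',p',\gamma')\rangle=p\cdot p'-\alpha\gamma'-\alpha'\gamma,$$
and let $\iota(p)=(1,p,|p|^2/2)$. For a conformal patch put
$$Y=e^{-\phi}\iota(X),\qquad N=(0,\mathbf n,X\cdot\mathbf n)+H\iota(X).$$
Then $\langle dY,dY\rangle=|dz|^2$, and $N$ is a unit vector orthogonal to $Y$ and $dY$. Let $\widehat Y$ be the null vector orthogonal to $N$ and $dY$ with $\langle Y,\widehat Y\rangle=-1$. The structure equations [15, (32)] include
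$$N_z=2\kappa_{\bar z}Y-2\kappa Y_{\bar z},\qquad \widehat Y_z=-2|\kappa|^2Y_z-cY_{\bar z}+2\kappa_{\bar z}N.\tag{7}$$

The vector $Z=Y+tN+\frac12t^2\widehat Y$ is null. So for small $t$ we have $Z=\omega\,\iota(\Psi)$, where
$$\omega=e^{-\phi}+tH+O(t^2),\qquad\Psi=X+te^\phi\mathbf n+O(t^2).$$
The metric $G=\langle dZ,dZ\rangle$ equals $\omega^2|d\Psi|^2$. With $\mu=2t\kappa+\frac12t^2c$, equation (7) gives
$$\begin{aligned}G_{tt}&=1,&G_{zz}&=-(1-t^2|\kappa|^2)\mu+t^4\kappa_{\bar z}^2,\\ G_{tz}&=-t^2\kappa_{\bar z},&G_{z\bar z}&=\tfrac12\big((1-t^2|\kappa|^2)^2+|\mu|^2\big)+t^4|\kappa_{\bar z}|^2.\end{aligned}\tag{8}$$

If $u$ is harmonic, conformal covariance shows that $\tilde u=\omega^{-1/2}u\circ\Psi$ solves $(\Delta_G-\frac18\mathrm{Scal}_G)\tilde u=0$. At $t=0$,
$$\tilde u=e^{\phi/2}f,\qquad-\partial_t\tilde u=e^{3\phi/2}\big(\Lambda_X+\tfrac12H\big)f.$$
Thus $\widehat\Lambda_X$ sends $\tilde u$ to $-\partial_t\tilde u$.

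Divide the equation by $G^{tt}$ and write it as $(\partial_t^2+\mathsf B\partial_t-\mathsf Q)\tilde u=0$. Here $\mathsf B$ and $\mathsf Q$ are differential operators in $x$ of orders one and two, and we use the same letters for their symbols. By the standard factorization ([8]; [22, Ch. III]), $\widehat\sigma=\sigma|_{t=0}$, where $\sigma\sim\sum_{j\geq0}\sigma_{1-j}$ solves
$$\sigma\#\sigma-\partial_t\sigma-\mathsf B\#\sigma=\mathsf Q,\qquad\sigma_1|_{t=0}=|\xi|,\tag{9}$$
and $\sigma\#\tau=\sum_\alpha\frac1{\alpha!}\partial_\xi^\alpha\sigma\,D_x^\alpha\tau$.

Expand $\sigma_{1-j}\sim\sum_nt^n\sigma_{j,n}$. The symbol $\mathsf B$ vanishes at $t=0$. So for $(j,n)\ne(0,0)$, the part of (9) of degree $2-j$ in $\xi$ and $n$ in $t$ expresses $2|\xi|\sigma_{j,n}$ through finitely many lexicographically earlier terms.

### A.2 Weights

To compare patches with equal $\kappa$, replace $c$ in (8) by $c+\lambda\beta$. Here $\beta(x)$ is smooth and $\lambda$ is a real parameter. The recursion for (9) makes sense for every $\lambda$.

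Put $\zeta=\xi_1+i\xi_2$ and $\eta=\xi_1-i\xi_2$, so that $|\xi|=(\zeta\eta)^{1/2}$. The recursion produces monomials
$$f(x)\,\lambda^jt^n\zeta^p\eta^q,\qquad p,q\in\tfrac12\mathbb Z,\quad p-q\in\mathbb Z.$$
We give such a monomial the *weight* $3p+q-2n+2j$.

**Lemma A.1.** *All monomials of $\sigma$ have weight at most $2$. The sum $S$ of those of weight $2$ satisfies*
$$S^2-\partial_tS=\zeta\eta+\big(2\kappa t+\tfrac12\beta\lambda t^2\big)\zeta^2.\tag{10}$$

*Proof.* The entries of $G$ and $G^{-1}$ are power series in $t$ and $\lambda t^2$, both of weight $-2$. Their constant terms are Euclidean. Hence their first derivatives have weight at most $0$, and their second derivatives have weight at most $2$. It follows that $\mathsf B$ has weight at most $1$, and that the parts of $\mathsf Q$ of degree one and zero have weight at most $3$.

Let $\mu_0=2\kappa t+\frac12\beta\lambda t^2$. By (8), the quadratic part of $\mathsf Q$ is $\zeta\eta+\mu_0\zeta^2+\bar\mu_0\eta^2$, plus quadratic terms whose coefficients have weight at most $-4$. So $\mathsf Q$ has weight at most $4$, and its part of weight $4$ is the right side of (10).

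A derivative in $\xi$ lowers the weight, a derivative in $x$ does not raise it, and $\partial_t$ raises it by $2$. Since $|\xi|$ has weight $2$, induction along the recursion proves the bound. Equation (10) is the part of (9) of weight $4$. ∎

*Proof of Proposition 4.1.* Set $t=\lambda=0$. A monomial of degree $p+q=1-j$ equals $|\xi|^{1-j}e^{il\vartheta}$ with $l=p-q$. The bound $3p+q\le2$ says that $l\le2j$. Exchanging the roles of $\zeta$ and $\eta$ gives $l\ge-2j$. The form of the $a_{jl}$ follows from (8) and the recursion. At $t=0$, the part of (9) of degree one reads
$$2|\xi|\sigma_0=\partial_t\sigma_1=2\operatorname{Re}(\kappa\zeta^2)/|\xi|.\qquad∎$$

## Appendix B. The Airy Series

Let $\mathbb K=\mathbb C((\eta^{-1/2}))$, with derivation $'=d/d\eta$. For $a\ne0$, the equation
$$s^2-as'=\eta\tag{11}$$
has a unique solution in $\mathbb K$ with leading term $\eta^{1/2}$. It is
$$s_a=\eta^{1/2}-\sum_{j\ge1}\gamma_j(-a)^j\eta^{(1-3j)/2},$$
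where
$$\gamma_1=\tfrac14,\qquad 2\gamma_j=\tfrac{3j-4}2\gamma_{j-1}+\sum_{i=1}^{j-1}\gamma_i\gamma_{j-i}\quad(j\ge2).$$
This is the asymptotic series of $-a^{1/3}(\mathrm{Ai}'/\mathrm{Ai})(a^{-2/3}\eta)$.

**Lemma B.1.** *For distinct nonzero $a_1,\dots,a_n$, the series $s_{a_1},\dots,s_{a_n}$ are algebraically independent over $\mathbb C(\eta^{1/2})$.*

*Proof.* It suffices to work over $\mathbb C(\eta)$. Write $s_i=s_{a_i}$. Since $\gamma_j\ge\frac{3j-4}4\gamma_{j-1}>0$, each $s_i$ diverges. Algebraic Puiseux series converge, so each $s_i$ is transcendental.

The field $L=\mathbb C(\eta,s_1,\dots,s_n)$ is closed under $'$. The $s_i$ are algebraically independent if their Kähler differentials $ds_i\in\Omega_{L/\mathbb C(\eta)}$ are linearly independent over $L$. Each $ds_i$ is nonzero, by transcendence. The derivation acts on differentials by $\nabla(f\,dh)=f'dh+f\,d(h')$, and (11) gives
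$$\nabla ds_i=(2s_i/a_i)\,ds_i.$$

Suppose that $\sum f_i\,ds_i=0$ is a shortest nontrivial relation. After relabeling and scaling, $f_1=1$ and $f_2\neq0$. Apply $\nabla$ and subtract $2s_1/a_1$ times the relation. The result is shorter, hence trivial, and so
$$f_2'/f_2=2s_1/a_1-2s_2/a_2=2(a_1^{-1}-a_2^{-1})\eta^{1/2}+\cdots.$$
But a logarithmic derivative in $\mathbb K$ contains no power above $\eta^{-1}$. This is a contradiction. ∎

A series in $\zeta,\eta$ of fixed weight $w$, with degrees bounded above, is determined by its value at $\zeta=1$. That value lies in $\mathbb K$. Under this identification,
$$\partial_\eta=\frac d{d\eta},\qquad\partial_\zeta=\frac13\Big(w-\eta\frac d{d\eta}\Big).\tag{12}$$
Fix $x$ and write $S|_{t=0}=\sum_j\lambda^j\Theta_j$. The series $\Theta_j$ has weight $2-2j$.

**Lemma B.2.** *Let $a=2\kappa(x)$. If $a=0$, then $\Theta_0=\eta^{1/2}$. If $a\ne0$, then $\Theta_j\in\mathbb C[\eta,s_a]$ and*
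$$\Theta_j=\Big(\frac{4\beta(x)}{15a^3}\Big)^j\eta^{2j}s_a^{\,j+1}+\text{lower powers of }s_a.$$

*Proof.* Set $\zeta=1$ and write $S=\sum\lambda^jS_j$. The symbol has degree at most one, so the monomials $\eta^qt^n$ of $S_j$ satisfy $q+n\le j+\frac12$. Series with $q+n$ bounded above form an integral domain $\mathcal F$.

Equation (10) has at most one solution in $\mathcal F[[\lambda]]$ whose $\lambda^0$ coefficient has $q+n\le\frac12$ and contains $\eta^{1/2}$ with coefficient one. Indeed, let $S$ and $\widetilde S$ be two such solutions, and let $F$ be the first nonzero $\lambda$-coefficient of their difference. Then $(S_0+\widetilde S_0)F=\partial_tF$. The left side raises the largest value of $q+n$ and the right side lowers it, which is impossible. Applied at $\lambda=0$, this settles the case $a=0$.

Let $a\neq0$ and $v=\eta+at$. With $\eta$ as a parameter and primes denoting $\partial_v$, equation (10) becomes
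$$S^2-aS'=v+\frac{\lambda\beta}{2a^2}(v-\eta)^2.$$
We look for a solution of the form
$$S=\theta'\,s_a(\theta)+\frac{a\theta''}{2\theta'},\qquad\theta=v+\sum_{j\ge1}\lambda^j\theta_j,\quad\theta_j\in\mathbb C[v,\eta],$$
where $s_a(\theta)$ is expanded about $v$. By (11),
$$S^2-aS'=\theta'^2\theta+\frac{a^2}4\Big(\frac{\theta''}{\theta'}\Big)^2-\frac{a^2}2\Big(\frac{\theta''}{\theta'}\Big)'.$$
At order $\lambda^j$ we must therefore solve
$$2v\theta_j'+\theta_j-\tfrac{a^2}2\theta_j'''=\text{a polynomial determined by }\theta_1,\dots,\theta_{j-1}.$$
The operator on the left is triangular on the powers $v^n$, with diagonal entries $2n+1$. So it is invertible on polynomials. The resulting $S$ lies in $\mathcal F[[\lambda]]$, and by uniqueness it is our solution.

The first correction is
$$\theta_1=\frac\beta{2a^2}\Big(\frac{v^2}5-\frac{2v\eta}3+\eta^2\Big),$$
which equals $4\beta\eta^2/(15a^2)$ at $t=0$. The coefficient of $\lambda^j$ in $S$ is $\theta_1^js_a^{(j)}/j!$, plus a combination of $1,s_a,\dots,s_a^{(j-1)}$ with polynomial coefficients. Finally, (11) gives $s_a^{(j)}=j!\,a^{-j}s_a^{j+1}+{}$lower powers. ∎

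## Appendix C. Proofs for the Theoretical Analysis

### C.1 From Low Rank to Symbols

If $R$ is rapidly compressible and $C$ is smooth, then $C\odot R$ is rapidly compressible. To see this, use an eigenfunction expansion $C=\sum_lu_l(x)v_l(y)$, in which $\|u_l\|_{C^p}\|v_l\|_{C^p}$ decays faster than any power of $l$ for every $p$. Keeping $r$ terms and replacing $R$ by a rank-$r$ approximant gives rank at most $r^2$ and error $O(r^{-\infty})$.

**Lemma C.1.** *Let $T$ be a classical pseudodifferential operator near $0\in\mathbb R^2$. Suppose that $T=\sum_jB_j\odot P_j+R$, where the $B_j$ vanish to infinite order at $(0,0)$ and $R$ is rapidly compressible. Then every homogeneous term $\tau_d(x,\xi)$ of the symbol of $T$ vanishes to infinite order at $x=0$.*

*Proof.* Otherwise let $d$ be the largest degree for which this fails. Choose $\xi_0\ne0$ such that $\tau_d(x,\xi_0)=\pi(x)+O(|x|^{n+1})$, with $\pi\ne0$ homogeneous of degree $n$. After multiplying $T$ by a constant, $\operatorname{Re}\pi\ge1$ on some disc $\mathcal D$.

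For small $\delta$, place $\lfloor1/\delta\rfloor$ disjoint copies of a fixed bump function, rescaled to radius $\delta^2$, inside $\delta\mathcal D$. For $\varphi$ in their span with $\|\varphi\|_{L^2}=1$, put
$$f=e^{i\delta^{-L}\xi_0\cdot x}\varphi,\qquad L=n+3.$$
The usual expansion of $Tf$ has the terms $\frac1{\alpha!}\partial_\xi^\alpha\tau_e(x,\delta^{-L}\xi_0)D^\alpha\varphi$. Each derivative gains a factor $\delta^{L-2}$. The terms with $e>d$ are $O(\delta^\infty)$. Those with $e<d$, or with $e=d$ and $\alpha\ne0$, are $O(\delta^{n+1-Ld})$ in $L^2$. Hence, uniformly in $\varphi$,
$$\operatorname{Re}\langle Tf,f\rangle\ge\tfrac12\delta^{\,n-Ld}.$$

On the other hand, every $C^p$ norm of $f$ is bounded by a power of $1/\delta$. Distributions have locally finite order, so $\langle(B_j\odot P_j)f,f\rangle=O(\delta^\infty)$. We may choose $f$ in the kernel of an approximant to $R$ of rank $\lfloor1/\delta\rfloor-1$. Then $\langle Rf,f\rangle=O(\delta^\infty)$ as well, a contradiction. ∎

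### C.2 Proof of Theorem 5.1

Suppose that (a) fails for patches $X_0,\dots,X_J$. By shrinking finitely many times, we may assume that $U$ is a disc centered at $0$ on which the following hold.

- Each patch is totally umbilic or has no umbilics.
- Any two induced metrics are conformal everywhere or nowhere, and each conformal class has a fixed isothermal coordinate vanishing at $0$.
- Within a conformal class, each of $\kappa_i-\kappa_l$ and $c_i-c_l$ vanishes everywhere or nowhere.

Since (a) fails, at most one patch is totally umbilic, and no two patches in a conformal class have the same pair $(\kappa,c)$.

**Step 1: Eliminating the library.** Write $\Lambda_{X_i}=\sum_jA_{ij}\odot P_j+E_i+R_i$. The Taylor series of the $A_{ij}$ at $(0,0)$ form a $(J+1)\times J$ matrix over the integral domain $\mathbb C[[x,y]]$. So there are series $C_i$, not all zero, with $\sum_iC_iA_{ij}=0$ for every $j$. Realize them as smooth functions by Borel's lemma. Then Lemma C.1 applies, in any coordinates, to
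$$T=\sum_iC_i\odot(\Lambda_{X_i}-E_i).$$

Let $n$ be the smallest degree in $x$ of a monomial occurring in any $C_i$, and relabel so that it occurs in $C_0$. This condition does not depend on the coordinates. Use the isothermal coordinate of $X_0$, and let $I$ index the patches conformal to $X_0$. For $i\in I$, substitute (4). This multiplies $C_i$ by a nonvanishing function and changes the differential part of $T$.

Write $C_i(x,y)=\sum_\alpha x^\alpha C_{i,\alpha}(y-x)$, and choose $|\alpha|=n$ with $C_{0,\alpha}\neq0$. Multiplying a kernel by $(y-x)^\gamma$ applies $D_\xi^\gamma$ to its symbol. By the minimality of $n$, the coefficient of $x^\alpha$ in the symbol of $T$ gives
$$\Sigma:=\sum_{i\in I}C_{i,\alpha}(D_\xi)\,\widehat\sigma_i(0,\xi)=-\sum_{i\notin I}C_{i,\alpha}(D_\xi)\,\sigma_{\Lambda_{X_i}}(0,\xi)+\text{a polynomial in }\xi.\tag{13}$$
In each degree this is an identity between finite sums.

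**Step 2: Removing the other conformal classes.** Divide the part of (13) of degree $e$ by $\zeta^e$. Both sides become algebraic functions of $u=\eta/\zeta$.

For $i\notin I$, the polynomial $|\xi|_{g_i}^2/\zeta^2$ does not vanish at $u=0$, because a real quadratic form that vanishes on $\eta=0$ is a multiple of $\zeta\eta$. So the right side continues analytically to a function holomorphic at $u=0$. The left side is a finite combination of powers $u^q$ with $q\in\frac12\mathbb Z$. Hence
$$\Sigma\text{ contains only monomials }\zeta^p\eta^q\text{ with }q\in\{0,1,2,\dots\}.\tag{14}$$

**Step 3: Separating patches with equal $\kappa$.** Split $I$ into groups according to $\kappa$. Different groups have different values of $a=2\kappa(0)$.

Consider a group with several members, so that $\kappa$ has no zeros. By (3), the differences of their Schwarzians are holomorphic and are pointwise real multiples of $\kappa$. The ratio of two such differences is real and holomorphic, hence constant. So the Schwarzians are $c+\lambda_i\beta$, with distinct real $\lambda_i$ and with $\beta$ nowhere zero.

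The symbols in the group are therefore the values at $\lambda_0,\lambda_1,\dots$ of the family $\sigma|_{t=0,\,x=0}$ of Appendix A.2. This family is polynomial in $\lambda$ in each degree. Let $\delta_{a,j}$ be its divided difference at $\lambda_0,\dots,\lambda_j$. It equals the coefficient of $\lambda^j$ plus multiples of the coefficients of higher powers. By Lemma A.1, $\delta_{a,j}$ has weight at most $2-2j$, and its part of that weight is the series $\Theta_{a,j}$ of Lemma B.2. For a group with one member, only $j=0$ occurs.

Values and divided differences are related by an invertible constant matrix. Thus
$$\Sigma=\sum_{a,j,p,q}\nu_{ajpq}\,\partial_\zeta^p\partial_\eta^q\,\delta_{a,j},$$
where $p,q$ are now nonnegative integers and the constants $\nu_{ajpq}$ are not all zero.

**Step 4: The leading weight.** Let $d$ be the least value of $3p+q+2j$ among the nonzero coefficients. Take the part of $\Sigma$ of weight $2-d$ and set $\zeta=1$. By (14),
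$$\sum_aF_a\in\mathbb C[\eta],\qquad F_a=\sum_{3p+q+2j=d}\nu_{ajpq}\,\partial_\zeta^p\partial_\eta^q\,\Theta_{a,j}.\tag{15}$$

Let $a\ne0$. By (11) and (12), $\partial_\eta$ and $\partial_\zeta$ multiply a leading term $\eta^es_a^n$, $n\ge1$, by $ns_a/a$ and $-n\eta s_a/(3a)$ respectively. By Lemma B.2, $\partial_\zeta^p\partial_\eta^q\Theta_{a,j}$ is then a polynomial in $s_a$ whose leading term is a nonzero multiple of
$$\eta^{p+2j}s_a^{\,1+p+q+j}=\eta^{p+2j}s_a^{\,1+d-(2p+j)}.$$
The map $(p,j)\mapsto(p+2j,\,2p+j)$ is injective, so the terms of highest degree in $s_a$ cannot cancel. Therefore $F_a$ is a nonconstant polynomial in $s_a$ over $\mathbb C[\eta]$ unless all its coefficients $\nu$ vanish.

If a group with $a=0$ is present, then $F_0\in\mathbb C(\eta^{1/2})$. So Lemma B.1 forces all the coefficients with $a\ne0$ in (15) to vanish.

Only the totally umbilic patch can remain. In that case $F_0$ is a nontrivial combination of the distinct powers $\eta^{1/2-q}$, which is not a polynomial. This contradiction proves (a).

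**Part (b).** Two closed connected analytic surfaces in $\mathbb R^3\cup\{\infty\}$ that share an open piece coincide. So two analytic domains with congruent patches are in the same Möbius class. Likewise, an analytic domain with a totally umbilic patch is a ball. The upper bound now follows from (a).

If $\Phi$ maps $\Omega_X$ onto a bounded domain, the Kelvin transform gives
$$\Lambda_{\Phi\circ X}=w^{-3}\Lambda_Xw+v,\qquad w=|\Phi'|^{1/2}\circ X,$$
with $v$ a smooth function. A library containing one DtN map from each class therefore serves all members of those classes. ∎

### C.3 Proof of Theorem 5.2

Let $X$ be a patch on a connected set $U$, served by $J$ convolution kernels. Its translates $X(\cdot+h)$ are locally served by the same library.

Let $U_0$ be a component of the non-umbilic set. Let $\mathcal I$ be a smooth function on $U_0$ that is computed locally from $X$, commutes with translations, and is unchanged by congruence. We claim that $\mathcal I$ is constant. If $d\mathcal I(x_0)\ne0$, choose small $h_0,\dots,h_J$ for which the values $\mathcal I(x_0+h_i)$ are distinct. Near $x_0$, the corresponding translates have no umbilics, and no two are congruent on any open set. This contradicts Theorem 5.1(a).

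Apply the claim to the entries of $g/\sqrt{\det g}$. After a linear change of variables, which preserves convolution kernels, the coordinates are isothermal on $U_0$. Apply it next to $\kappa$. Then
$$(k_1-k_2)^2\sqrt{\det g}=16|\kappa|^2$$
is a nonzero constant on $U_0$. The left side is continuous on $U$, so $U_0$ is closed in $U$ and equals $U$.

Since $\Gamma$ is connected, it is either totally umbilic, and hence a sphere, or free of umbilics. In the second case rotate the coordinates so that $\kappa>0$. The coordinate lines are then curvature lines, with principal curvatures $H\pm2\kappa e^{-\phi}$. The first component of the equation $N_z=-2\kappa Y_{\bar z}$ from (7) gives
$$\partial_1(H+2\kappa e^{-\phi})=0,\qquad\partial_2(H-2\kappa e^{-\phi})=0.$$
By the classification quoted in Section 3.2, $\Gamma$ is a ring cyclide.

Conversely, a ball is a Möbius image of a half-space, whose DtN map is $|D|$. The interior of a ring cyclide is conformal to a solid torus $\{|z_1|<\rho\}$ in $S^3\subset\mathbb C^2$. There the DtN map of the conformal Laplacian $-\Delta+\frac34$ commutes with the action of $\mathbb T^2$, so it is a Fourier multiplier. In both cases conformal covariance gives $\Lambda=w^{-3}Pw+v$ exactly, with $P$ a multiplier and $w,v$ smooth.

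Finally, let $X:S^2\to\mathbb R^3$ be served by $J$ rotation-invariant operators, and suppose that $x_0$ is not umbilic. Compose $X$ with rotations about $x_0$ through $J+1$ distinct angles in $[0,\pi/2)$. The resulting shapes are served by the same library. Near $x_0$ their directions of larger principal curvature are pairwise different, and congruence preserves this direction. This contradicts Theorem 5.1(a). ∎

### C.4 Proof of Theorem 5.3

**Upper bound.** By uniformization, choose $X$ conformal, with $g=b^4g_{S^2}$. Fix two stereographic charts, a partition of unity $\chi_\nu$, and cutoffs $\tilde\chi_\nu$ equal to one near $\operatorname{supp}\chi_\nu$. Then $\Lambda_X-\sum_\nu\chi_\nu\Lambda_X\tilde\chi_\nu$ is smoothing. In each chart, $e^{\phi/2}$ is $b$ times a fixed function, which we absorb into the library.

Keep the terms of (5) with $j<m$, cut off near $\xi=0$. There are $\sum_{j<m}(4j+1)=m(2m-1)$ of them in each chart. The term $-H/2$ joins the term $(j,l)=(1,0)$, or the residual if $m=1$. This gives (6) with $R:H^{1/2}\to H^{m-1/2}$ bounded. If $\Pi_r$ is the projection onto the first $r$ spherical harmonics, then
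$$\|R-\Pi_rR\|_{H^{1/2}\to H^{-1/2}}=O(r^{-m/2}).$$

**Lower bound.** Suppose that a library of size $J$ works, and fix a decomposition (6) for each surface $\Gamma$. By *truncated symbol* we mean the terms of degrees $1,0,\dots,2-m$.

*Step 1: The truncated symbols lie in small spaces.* Let $a^\Gamma(x)\in\mathbb C^J$ be the coefficient vector. Let $\varrho\le J$ be the maximum over $x$ of the dimension of $\operatorname{span}_\Gamma a^\Gamma(x)$. Choose $\Gamma_1,\dots,\Gamma_\varrho$ and a disc $U$ on which their vectors are independent. Shrink $U$ so that any two of their metrics $g_i$ are conformal everywhere or nowhere.

For every $\Gamma$ we have $a^\Gamma=\sum_i\psi_ia^{\Gamma_i}$ on $U$, with smooth $\psi_i$. After localization to $U$, the operator
$$\Lambda_Xb^{-1}-\sum_i\psi_i\Lambda_{X_i}b_i^{-1}$$
therefore has $e_r=O(r^{-m/2})$. By Section 3.1, its truncated symbol vanishes on $U$.

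In particular, at each point $|\xi|_g$ is a combination of the $|\xi|_{g_i}$. By the branching argument of Step 2 in Appendix C.2, $g$ is conformal to some $g_i$ at that point. Since $U$ is connected, one $i$ works on all of $U$.

Fix a point of $U$ and, for each $g_i$, an isothermal coordinate centered there. We obtain finitely many spaces $V_i$ of complex dimension at most $J$ with the following property. Every $\Gamma$ has a conformal patch $X$ and a function $w$, with $w(0)\ne0$, such that the truncated symbol of $\Lambda_Xw$ at $0$ lies in some $V_i$.

*Step 2: The truncated symbol nearly determines the jet.* Applying a similarity of $\mathbb R^3$ and rescaling $w$ only multiplies the symbol by a constant. So we may assume that the domain lies below the patch and that
$$X=(F,h)\in\mathbb C\times\mathbb R,\qquad F=z+O(|z|^2),\quad h=O(|z|^2),\quad w(0)=1.$$
The leading symbol is now $|\xi|$. This confines the truncated symbol to finitely many affine spaces of complex dimension at most $J-1$.

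Conformality means $F_{\bar z}=-h_{\bar z}^2/\overline{F_z}$. Put $f_l=\partial_z^lF(0)$, and let $h_l,w_l$ be the homogeneous Taylor parts of $h,w$. The Taylor coefficients of $F$ of order $n$ are then polynomials in $f_2,\dots,f_n$, their conjugates, and $h_2,\dots,h_{n-1}$.

By the recursion (9), the term $\tau_j$ of degree $1-j$ in the symbol at $0$ is polynomial in these data. Replacing $X$ and $w$ by $\epsilon^{-1}X(\epsilon\,\cdot)$ and $w(\epsilon\,\cdot)$ multiplies $\tau_j$ by $\epsilon^j$. So $\tau_j$ involves no Taylor parts beyond $h_{j+1}$, $w_j$ and $f_{j+1}$. These top parts enter linearly, with the same coefficients as in the linearization at the half-space.

The linearization in $h$ is $-|D|h|D|-\operatorname{div}(h\nabla\,\cdot)$, as in [23]. It can be checked on the harmonic functions $e^{i\xi\cdot x+|\xi|x_3}$. For $j\geq1$ we obtain
$$\tau_j=w_j(D_\xi)|\xi|-|\xi|\,h_{j+1}(D_\xi)|\xi|+\mathcal N_j,$$
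where $\mathcal N_j$ is polynomial in $h_2,\dots,h_j$, $w_1,\dots,w_{j-1}$, $f_2,\dots,f_{j+1}$ and conjugates.

The first term lies in $|\xi|\,\mathbb C(\xi)$ and the second in $\mathbb C(\xi)$, so they can be separated. The map $p\mapsto p(D_\xi)|\xi|$ is injective on polynomials, because the derivatives of $(\zeta\eta)^{1/2}$ are distinct nonzero monomials. By induction, the $m$-jet of $X$ is a smooth function of the truncated symbol and of $f_2,\dots,f_m$.

*Step 3: Counting dimensions.* Every $\Gamma$ thus has a point at which its $m$-jet lies in a fixed set $\mathcal Z$. Allowing for the seven parameters of a similarity, $\mathcal Z$ is a finite union of smooth images of manifolds of dimension at most
$$7+2(J-1)+2(m-1)=2J+2m+3.$$
The manifold of $m$-jets of surfaces in $\mathbb R^3$ has dimension $n_m+2$, where $n_m=(m+1)(m+2)/2$.

Consider the surfaces $\{(1+p(y))y:y\in S^2\}$, where $p$ is a small real polynomial of degree at most $m$. The map from $(p,y)$ to the $m$-jet over $y$ is a submersion. If $2J+2m+3<n_m$, the preimage of $\mathcal Z$ has Hausdorff dimension smaller than that of the space of polynomials. Some $p$ then gives a surface that avoids $\mathcal Z$ at every point, a contradiction. Hence $2J+2m+3\ge n_m$, that is, $4J\ge m^2-m-4$. ∎

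## Appendix D. Extension to Other PDEs

Consider $(\Delta+k^2)u=0$ at a fixed wavenumber, either in the interior away from Dirichlet eigenvalues or in the exterior with the radiation condition. Let $\mathbf n$ point to the side on which the equation is posed.

The only change in Appendix A is an extra term $-k^2\omega^{-2}/G^{tt}$ in $\mathsf Q$, which has weight at most $0$. Lemmas A.1 and B.2 therefore hold with $\lambda=0$. Expansion (5) also holds, with smooth coefficients that now depend on $k$ and $\omega$. This gives the upper bound in Theorem 5.3.

The parameter $\lambda$ is used in Appendix C.2 only for groups with several members. So if a library of $J$ operators serves $J+1$ Helmholtz patches, then on some open set two of them are both totally umbilic, or have the same conformal structure and the same $\kappa$. The necessity arguments in Appendix C.3 use only these invariants, so they apply unchanged.
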